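# Safe on Average: Sampling-based MPC Avoids Nonconvex Obstacles from Almost Every State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based model predictive control (MPC) executes a weighted average of sampled controls, and an average of safe controls need not be safe. Yin et al. prove that the average is safe when the set of safe control sequences is convex. Obstacles usually destroy this property, yet their controller rarely crashes. We ask from how many initial states averaging causes a collision in closed loop. For control-affine systems with a terminal barrier, in the limit of fast replanning and hard constraints, these states have measure zero. This holds for piecewise smooth obstacles of any shape and for every smooth running cost. We also find the sharp robustness threshold. Suppose the control is multiplied by a gain $\kappa$ and disturbed by $\eta$ times the sampling covariance. The guarantee holds when $2\kappa>\max\{1,\eta\}$, and it then covers every initial state in the controller's domain if $\eta>0$. When $2\kappa<\max\{1,\eta\}$, it fails for a linear system facing a flat wall.

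## I. Introduction

Variational inference MPC (VIMPC), which includes model predictive path integral control (MPPI) [2], handles state constraints by giving unsafe rollouts negligible weight. The resulting posterior distribution is concentrated on safe control sequences. The robot, however, executes the posterior's *mean*. If half of the rollouts pass an obstacle on each side, the mean points at the obstacle.

Yin, So, Yu, Fan and Tsiotras [1] identify this gap in their Neural Shield VIMPC. They prove that the mean is safe if the safe control sequences form a convex set, and leave the general case open [1, Remark 4 and Appendix F]. Their controller nevertheless performs well among obstacles, and even under a cost that rewards collisions.

No theorem can make every averaged plan safe. But an MPC controller executes only the beginning of each plan, which suggests a different question: *how large is the set of initial states from which repeated averaging leads to a collision?*

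In this work, we show that this set has measure zero when replanning is continuous. The certificate is the normalizing constant $\psi(x)$ of the posterior, which the algorithm discards. Along an individual trajectory, $\psi$ may fall to zero. The density of an ensemble of trajectories, however, stays below a multiple of $\psi^2$ on each finite time interval. Averaging can drive the state toward danger only by spreading nearby trajectories apart.

**Contributions.**

- We prove that the averaged control avoids nonconvex obstacles forever from almost every state at which it is defined (Theorem 1).
- We show that an input disturbance removes the exceptional states if $2\kappa>\max\{1,\eta\}$ (Theorem 2).
- We transfer the guarantee, on finite time intervals, to discrete-time VIMPC with a finite penalty and finitely many samples (Corollary 2).
- We show that exceptional states exist and that the threshold is sharp (Theorem 3). The threshold examples are convex, so nonconvexity does not reduce the worst-case margin.

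## II. Related Work

**Safety of the MPPI Average.** Apart from assuming convexity [1], existing approaches change the executed control. They validate the average and fall back to hovering [3], execute a checked sample [4], or apply a barrier-function filter [5]. The analyses in [6], [7] control the average by lowering the temperature until the posterior concentrates at a unique optimizer. We keep the temperature fixed and allow any number of modes.

**Conditioned Diffusions.** In continuous time, the averaged control is the path integral feedback of Kappen [8], which is the drift of a Doob transform. Wang et al. [9] use this drift to obtain almost sure invariance of Lipschitz domains for uniformly elliptic diffusions. Their plant carries the same noise as the rollouts, so the closed loop is itself a conditioned rollout. That argument is unavailable once the noise is removed. Nishimura and Hoshino [10] transfer a stochastic barrier to the noise-free system under a sign condition on its second derivatives. We need no such condition. Table I compares the guarantees.

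**Density and Entropy Methods.** Almost-everywhere certificates are due to Rantzer [11] and were applied to safety in [12]. Our boundary argument follows the idea used to show that almost every Bohmian trajectory avoids the zeros of a wave function [13]. Our noisy case draws on finite-energy methods from stochastic mechanics [14] and on the Lyons–Zheng decomposition [15]. To our knowledge, the observation that VIMPC supplies its own density certificate is new.

**Gain Margins.** The constant $1/2$ is Kalman's gain margin for optimal regulators [16]. It also appears for inverse optimal safety filters [17].

*Table I. Safety guarantees for the executed control.*

| Method | Nonconvex | Noise-free plant | Unmodified mean | Fixed time step |
|---|---|---|---|---|
| Convexity lemma [1] | ✗ | ✓ | ✓ | ✓ |
| Validation [3] | ✓ | ✓ | ✗ | ✓ |
| Doob transform [9] | ✓ | ✗ | ✓ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✗ |

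## III. Problem Formulation

We consider the dynamics
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m, \tag{1}$$
where $f$ and the columns $g_j$ of $g$ are smooth. The avoid set $\mathcal A$ is open, and $\mathcal S$ is the complement of its closure. The state space $\mathcal X$ is a flat $n$-dimensional torus with volume normalized to one. This covers problems on $\mathbb R^n$ with a bounded safe set, since modifying the dynamics far inside $\mathcal A$ affects no safe rollout. We write
$$Fw=f\cdot\nabla w,\qquad G_jw=g_j\cdot\nabla w,\qquad Gw=g^\top\nabla w,\qquad \mathcal L=F+\tfrac12\sum_jG_j^2 .$$

### A. Variational Inference MPC with State Constraints

Fix a prediction time $T>0$. Discretize (1) by a zero-order hold with step $\Delta=T/K$. Under the prior, $u_0,\dots,u_{K-1}$ are independent with law $\mathcal N(0,I/\Delta)$. Other covariance matrices can be absorbed into $g$. The cost is
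$$J(\mathbf u)=\Delta\sum_{k=0}^{K-1}(q+Cp)(x_k)-\log\phi(x_K).$$
Here $q$ is any smooth running cost, $C$ is a large constant, and $\phi\ge0$ is a terminal weight. The penalty $p\ge0$ is smooth and positive exactly on $\mathcal A$. As in [1], the controller executes the first entry of the posterior mean,
$$\mathbf v_0^*(x_0)=\frac{\mathbb E[u_0e^{-J}]}{\mathbb E[e^{-J}]}. \tag{2}$$
Shifting $q$ and scaling $\phi$ leave (2) unchanged, so we take $q\ge0$ and $\phi\le1/2$.

### B. Assumptions

The following are in force throughout.

- **A1 (Accessibility).** At each point of $\mathcal S$, the fields $g_j$ and the iterated Lie brackets of $f,g_1,\dots,g_m$ of length at least two span $\mathbb R^n$.
- **A2 (Terminal barrier).** The weight $\phi$ is smooth, is not identically zero, vanishes on $\mathcal A$, and satisfies $\mathcal L\phi\ge-a\phi$ for some $a\ge0$.
- **A3 (Piecewise smooth obstacles).** The set $\mathcal A$ has positive upper Lebesgue density at each boundary point. Outside a countable union of submanifolds of codimension at least two, each boundary point has a neighborhood in which $\mathcal A=\{r<0\}$, with $r$ smooth and $\nabla r\ne0$.

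A1 allows underactuated systems. A3 holds for semialgebraic sets with Lipschitz boundary. A2 is the barrier descent condition for $-\phi$, averaged over the prior, and it provides safety beyond the horizon.

**Remark 1 (Terminal weights from control barrier functions).** Let $B$ be smooth, positive on $\mathcal A$ and negative somewhere. Suppose that
$$\mathcal LB<0\quad\text{wherever } B=0\text{ and }GB=0. \tag{3}$$
Set $\phi_B=e^{1/B}\mathbf 1_{B<0}$. On $\{B<0\}$,
$$\mathcal L\phi_B=\frac{\phi_B}{B^2}\Big(-\mathcal LB+\frac{1+2B}{2B^2}|GB|^2\Big).$$
By compactness, the bracket is positive when $|B|$ is small. Elsewhere $\mathcal L\phi_B/\phi_B$ is bounded. Hence $\phi_B$ satisfies A2. With $F$ in place of $\mathcal L$, (3) is the usual strict control barrier condition, which implies (3) when the sampling covariance is small enough.

### C. The Limiting Feedback Law

As $\Delta\to0$, the rollouts converge to the Stratonovich diffusion $dY=f\,dt+g\circ dW$, whose generator is $\mathcal L$. The normalizing constants for the penalized and hard constraints are
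$$\psi_C(x)=\mathbb E_x\big[\phi(Y_T)e^{-\int_0^T(q+Cp)(Y_s)ds}\big],$$
$$\psi(x)=\mathbb E_x\big[\phi(Y_T)e^{-\int_0^Tq(Y_s)ds};\ Y_s\notin\mathcal A\text{ for all }s\le T\big].$$
Define
$$\Omega=\{x\in\mathcal S:\psi(x)>0\},\qquad u^*=G\log\psi\quad\text{on }\Omega.$$
By the support theorem [18], $\Omega$ contains every state from which a smooth control reaches $\{\phi>0\}$ at time $T$ while staying in $\mathcal S$.

**Lemma 1.** *The function $\psi$ is smooth on $\mathcal S$, and $\psi_C\to\psi$ with all derivatives on compact subsets of $\mathcal S$. With $\lambda=a+\max q$, the functions $w_k=\psi_k+1/(2k)$, $k\ge1$, are smooth on $\mathcal X$, decrease to $\psi$, and satisfy*
$$0<w\le1,\qquad \mathcal Lw\ge-\lambda w. \tag{4}$$

**Lemma 2.** *For fixed $C$, $\mathbf v_0^*\to G\log\psi_C$ as $\Delta\to0$, uniformly on compact subsets of $\Omega$.*

Appendix A proves both lemmas. Together they identify $u^*$ as the limit of (2) when first $\Delta\to0$ and then $C\to\infty$.

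## IV. Safety of the Averaged Control

For a gain $\kappa>0$ and a disturbance level $\eta\ge0$, consider the closed loop
$$dx=(f+\kappa gu^*)\,dt+\sqrt\eta\,g\circ dW', \tag{5}$$
where $W'$ is a Brownian motion. Nominal VIMPC has $\kappa=1$ and $\eta=0$. Let $\zeta$ be the limit of the exit times from an exhaustion of $\Omega$ by compact sets. If $\zeta=\infty$, the controller remains defined forever and the state never touches $\overline{\mathcal A}$. The letter $M$ denotes constants that may change from line to line.

### A. Safety from Almost Every Initial State

**Theorem 1.** *Let $\eta=0$ and $\kappa>1/2$. Then $\zeta=\infty$ for almost every $x_0\in\Omega$. If $x_0$ has a bounded density with compact support in $\Omega$, then $x_t$ has a density $\rho_t$, and for all $t\ge0$,*
$$\rho_t\le Me^{Mt}\psi^{2\kappa},\qquad \mathbb E\int_0^t|u^*(x_s)|^2ds\le M(1+t).$$

Appendix C contains the proof, whose idea is as follows. Put $\gamma_j=\operatorname{div}g_j$. Along a nominal trajectory,
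$$\frac d{dt}\log\psi=\frac{\mathcal L\psi}{\psi}+\frac12|u^*|^2-\frac12\sum_jG_j^2\log\psi .$$
The last term is where convexity would be used, and it can be arbitrarily negative between two modes. The same sum governs the expansion of volume, and the two effects cancel for the weight $\psi^2$:
$$\operatorname{div}\big(\psi^2(f+gu^*)\big)=2\psi\mathcal L\psi+|G\psi|^2+\psi\,\gamma\cdot G\psi+\psi^2\operatorname{div}f\ \ge\ -M\psi^2 .$$
This gives the density bound. The remaining work is to show that such a density carries no flux into the obstacles.

The bound also shows that the controller seldom visits states where safe rollouts are rare.

**Corollary 1.** *In the setting of Theorem 1 with $\kappa=1$, draw $N$ independent rollouts $Y$ from $x_t$. The probability that all of them have zero weight is at most $Me^{Mt}/N^2$.*

*Proof.* Weights are at most one, so a rollout has positive weight with probability at least $\psi(x_t)$. Integrate $(1-\psi)^N\le(N\psi)^{-2}$ against $\rho_t$. ∎

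### B. Disturbances and Gain Errors

**Theorem 2.** *Let $\eta>0$ and $2\kappa>\max\{1,\eta\}$. Then $\zeta=\infty$ almost surely, for every $x_0\in\Omega$.*

The proof, in Appendix D, replaces the density bound by an entropy inequality. At nominal gain, the controller therefore tolerates any positive multiple of the sampling covariance below two as a disturbance.

### C. Discrete Time and Finitely Many Samples

Now estimate the numerator and denominator of (2) at each step from $N$ fresh samples of the prior, and apply the ratio to (1).

**Corollary 2.** *For all $t,\delta>0$, there is a compact set $E\subset\Omega$ with $\operatorname{Vol}(\Omega\setminus E)<\delta$ and the following property. For all sufficiently large $C$, then all sufficiently small $\Delta$, and then all sufficiently large $N$, the state remains in $\mathcal S$ throughout $[0,t]$ with probability at least $1-\delta$, for every $x_0\in E$.*

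*Proof.* For the nominal loop, $\{x_0:\zeta>t\}$ is open and has full measure in $\Omega$. Choose $E$ inside it. The trajectories from $E$ up to time $t$ have a compact neighborhood $\Gamma\subset\Omega$.

Suppose that each held control is within $\varepsilon$ of $u^*(x_k)$ whenever $x_k\in\Gamma$. By Grönwall's inequality, the state then stays within $M(\varepsilon+\Delta)$ of its nominal trajectory, and hence in $\Gamma$, for small $\varepsilon$ and $\Delta$. Lemmas 1 and 2 give $|\mathbf v_0^*-u^*|\le\varepsilon/2$ on $\Gamma$.

For fixed $C$ and $\Delta$, both sample means have variance $O(1/N)$ uniformly on $\Gamma$, and the denominator of (2) is bounded below there. Chebyshev's inequality and a union bound over the $\lceil t/\Delta\rceil$ steps complete the proof. ∎

## V. Case Studies

Three examples show that the conclusions are sharp.

**Theorem 3.** *(a) There is a system satisfying A1–A3 whose nominal loop reaches $\partial\mathcal A$ from some $x_0\in\Omega$.*

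*(b) Let $0<2\kappa<\max\{1,\eta\}$. There is a linear system satisfying A1–A3, with $\mathcal S$ a box, whose loop (5) reaches $\partial\mathcal A$ with positive probability from every state in a nonempty open subset of $\Omega$.*

The examples are verified in Appendix E.

**Exact symmetry can cause a collision.** A vehicle that slows its approach only by turning heads straight at a wall. Left and right turns have equal weight, so it never turns. By Theorem 1, almost every perturbation of its initial state is safe.

**Excess noise overcomes the feedback.** Near a wall, a single integrator receives a drift of about $\kappa/r$ at distance $r$. This cannot prevent contact when $\eta>2\kappa$.

**A low gain brakes too late.** For a double integrator approaching a nearby wall at speed $v$, the averaged rollout brakes at about $2v^2/(3r)$. The closed loop then follows $v\approx r^{2\kappa/3}$ up to lower-order factors. When $\kappa<1/2$, the effort $v^3/r$ needed to stop diverges, and the state touches the wall in finite time.

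## VI. Limitations

Theorems 1 and 2 concern the continuous-time limit. Corollary 2 covers finite time intervals and gives no rates for $C$, $\Delta$ or $N$. The inputs are unbounded, although a bounded actuator can be modeled as a constrained state driven by its rate. We require an exact terminal barrier, whereas [1] learns an approximate barrier and imposes its descent condition at every step. We do not analyze the resampling estimator of [1], or the boundary case $2\kappa=\max\{1,\eta\}$.

## VII. Conclusion

Under fast replanning and with a terminal barrier, VIMPC does not need convexity to be safe. Averaging causes collisions from a null set of states, and a small disturbance removes even those. The worst-case margins for gain and disturbance are already attained at flat walls. A natural next step is to bound the volume of unsafe initial states at a given time step.

## Appendix A. Proofs for the Limiting Feedback Law

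We use two standard facts about smooth Stratonovich equations on a torus [19]. First, the solutions form a flow of diffeomorphisms, and the spatial derivatives of the flow and its inverse have all moments. Second, replacing $W$ by piecewise linear interpolations gives flows that converge, with their first spatial derivatives, in $L^2$, uniformly in the initial state and on bounded time intervals (the Wong–Zakai theorem).

### A1. Proof of Lemma 1

Let $\mathcal L_C=\mathcal L-q-Cp$, so that $\psi_C=e^{T\mathcal L_C}\phi$. Differentiating the flow shows that $\psi_C$ is smooth. Since $p\phi=0$, A2 gives $\mathcal L_C\phi\ge-\lambda\phi$. The semigroup preserves order, so
$$\mathcal L\psi_C\ge\mathcal L_C\psi_C=e^{T\mathcal L_C}\mathcal L_C\phi\ge-\lambda\psi_C .$$
This proves (4) for $w_k$. A continuous path has $\int_0^Tp>0$ exactly when it enters $\mathcal A$. Hence $\psi_C\downarrow\psi$.

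As functions of $(T,x)\in(0,\infty)\times\mathcal S$, all the $\psi_C$ solve $(\partial_T-\mathcal L+q)\psi_C=0$. Their bounded limit solves this equation in distributions. By A1 and Hörmander's theorem [20], every distributional solution is smooth. By the closed graph theorem, $L^1_{\rm loc}$ convergence of solutions then implies locally uniform convergence of all derivatives. ∎

### A2. Proof of Lemma 2

Define
$$\chi_\Delta(y)=\mathbb E\Big[\phi(x_K)e^{-\Delta\sum_{k=1}^{K-1}(q+Cp)(x_k)}\,\Big|\,x_1=y\Big].$$
The prior controls have the law of the slopes of a piecewise linear Brownian interpolation. The Wong–Zakai theorem therefore gives $\chi_\Delta\to\psi_C$ in $C^1(\mathcal X)$. Gaussian integration by parts gives
$$\mathbf v_0^*(x_0)=\frac{\mathbb E[u_0\chi_\Delta(x_1)]}{\mathbb E\chi_\Delta(x_1)}=\frac{\mathbb E\big[\Delta^{-1}(\partial x_1/\partial u_0)^\top\nabla\chi_\Delta(x_1)\big]}{\mathbb E\chi_\Delta(x_1)}.$$
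Since $\Delta u_0\sim\mathcal N(0,\Delta I)$, the variational equation gives $x_1\to x_0$ and $\Delta^{-1}\partial x_1/\partial u_0\to g(x_0)$ in $L^2$, uniformly in $x_0$. Finally, $\psi_C\ge\psi$ is bounded below on compact subsets of $\Omega$. ∎

## Appendix B. Estimates for Smooth Barriers

In this appendix, $2\kappa>\max\{1,\eta\}$ and $w$ is any smooth function satisfying (4). The process $x$ solves (5) with $u=G\log w$ in place of $u^*$, and $\rho_t$ is its density. Constants depend only on $f,g,\lambda,\kappa,\eta$, so they are uniform in $w$.

Put
$$\ell=\log w,\qquad D=\sum_jG_ju_j,\qquad \theta=\frac{\kappa}{\max\{1,\eta\}}-\frac12>0 .$$
The generator of $x$ is $\mathcal G=F+\kappa\,u\cdot G+\frac\eta2\sum_jG_j^2$. Since $\mathcal Lw/w=F\ell+\frac12D+\frac12|u|^2$,
$$\mathcal G\ell=\frac{\mathcal Lw}{w}+\Big(\kappa-\frac12\Big)|u|^2-\frac{1-\eta}2D. \tag{B.1}$$

**Lemma 3.** *If $\eta=0$ and $\rho_0\le b\,w^{2\kappa}$, then $\rho_t\le b\,e^{Mt}w^{2\kappa}$.*

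*Proof.* Liouville's formula gives
$$\frac d{dt}\log\rho_t(x_t)=-\operatorname{div}f-\kappa D-\kappa\,\gamma\cdot u .$$
Subtracting this from $2\kappa$ times (B.1) cancels $D$:
$$\frac d{dt}\log\frac{w^{2\kappa}}{\rho_t}(x_t)=2\kappa\frac{\mathcal Lw}w+2\kappa\theta|u|^2+\kappa\,\gamma\cdot u+\operatorname{div}f\ge-M.\qquad∎$$

**Lemma 4.** *Let $\rho_0\le b$, and put $\Lambda=1+t+\log b-\mathbb E\ell(x_0)$. Then*
$$\mathbb E\int_0^t|u|^2ds\le M\Lambda .$$
*If $\eta>0$, then also $\mathbb E\sup_{s\le t}(-\ell(x_s))\le M\Lambda$.*

*Proof.* For fixed $w$, the random variables in the statement are bounded. By $L^1$ approximation, we may thus assume that $\rho_0$ is smooth and positive. Then so is $\rho_t$, being an average of pushforwards by diffeomorphisms.

*The energy bound.* Define $\sigma=G\log\rho_t+\gamma$. Integration by parts gives $\mathbb E[G_j\varphi]=-\mathbb E[\sigma_j\varphi]$ for smooth $\varphi$. Let $H_t=-\int\rho_t\log\rho_t$. From (B.1) and $\dot H_t=-\mathbb E[\mathcal G\log\rho_t]$,
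$$\frac d{dt}\mathbb E\ell=\mathbb E\Big[\frac{\mathcal Lw}w+\Big(\kappa-\frac12\Big)|u|^2+\frac{1-\eta}2\,\sigma\cdot u\Big],$$
$$\dot H_t=\mathbb E\Big[\operatorname{div}f-\kappa\,u\cdot(\sigma-\gamma)+\frac\eta2\,\sigma\cdot(\sigma-\gamma)\Big].$$
Take $c=|1-\eta|/(2\kappa)$. Set $z=\sigma$ if $\eta\le1$, and $z=\sigma-2\kappa u/\eta$ if $\eta>1$. Expanding in each case gives
$$\frac d{dt}(\mathbb E\ell+cH_t)=\mathbb E\Big[\frac{\mathcal Lw}w+c\operatorname{div}f+\theta|u|^2+\frac{c\eta}2\big(|z|^2-\gamma\cdot z\big)+\mathbf 1_{\eta\le1}\,c\kappa\,\gamma\cdot u\Big].$$
By Young's inequality, the right side is at least $\frac\theta2\mathbb E|u|^2+\frac{c\eta}4\mathbb E|z|^2-M$. Integrate in time, using $\ell\le0$, $H_t\le0$ and $H_0\ge-\log b$. This proves the energy bound. If $\eta\notin\{0,1\}$, it also gives $\mathbb E\int_0^t|\sigma|^2ds\le M\Lambda$.

*The pathwise bound.* Let $Z=\sqrt\eta\int u\cdot dW'$ be the martingale part of $\ell(x_s)$. By (B.1),
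$$-\ell(x_s)\le-\ell(x_0)+\lambda t+|Z_s|+\frac{|1-\eta|}2\Big|\int_0^sD\Big| .$$
Doob's inequality bounds $\mathbb E\sup|Z|$ by $M\Lambda$, which settles the case $\eta=1$.

Otherwise we reverse time. Because the coefficients are smooth and the densities are smooth and positive, $(x_{t-s})_{s\le t}$ is a diffusion [21]. Its generator $\hat{\mathcal G}$ satisfies
$$\mathcal G+\hat{\mathcal G}=\eta\sum_j(G_j^2+\sigma_jG_j).$$
The martingale part $\hat Z$ of $\ell(x_{t-s})$ has total quadratic variation $\eta\int_0^t|u|^2$. Adding the forward and backward decompositions of $\ell$ over the original interval $[0,s]$ gives
$$\eta\int_0^sD=-Z_s-(\hat Z_t-\hat Z_{t-s})-\eta\int_0^s\sigma\cdot u .$$
Doob's inequality, with the bounds on $u$ and $\sigma$, gives $\mathbb E\sup_{s\le t}|\int_0^sD|\le M\Lambda$. ∎

## Appendix C. Proof of Theorem 1

Let $x_0$ have a bounded density with compact support in $\Omega$. On this support, $w_k\ge\psi$ is bounded below, so Lemmas 3 and 4 apply uniformly in $k$. By Lemma 1, the trajectories and controls generated by $w_k$ converge to those of (5) on compact subintervals of $[0,\zeta)$. Fatou's lemma gives
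$$\mathbb E\int_0^{t\wedge\zeta}|u^*|^2ds\le M(1+t). \tag{C.1}$$
Applied to continuous nonnegative test functions, it also gives
$$\mathbb P(x_s\in dx,\ s<\zeta)\le Me^{Ms}\psi(x)^{2\kappa}dx. \tag{C.2}$$

It remains to show that $\mathbb P(\zeta\le t)=0$ for each $t$, since countably many such initial densities cover $\Omega$. Constants may now depend on $t$. As $2\kappa>1$ and $\psi\le1$, the density in (C.2) is at most $M\psi$ for $s\le t$.

On $\{\zeta\le t\}$, (C.1) shows that the path almost surely has finite length. It thus converges to a point $x_\zeta$, which is either a zero of $\psi$ in $\mathcal S$ or a point of $\partial\mathcal A$. We exclude these possibilities in three cases.

**Case 1: zeros of $\psi$ in $\mathcal S$.** For compact $\Gamma\subset\mathcal S$, (C.2) gives
$$\mathbb E\int_0^{t\wedge\zeta}\mathbf 1_\Gamma\frac{|F\psi|}{\psi}\,ds\le M\int_\Gamma|F\psi|<\infty .$$
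Since $\frac d{ds}\log\psi\ge-|F\psi|/\psi$, almost no path that stays in $\Gamma$ reaches a zero of $\psi$. Now exhaust $\mathcal S$ by compact sets.

**Case 2: edges and corners.** The exceptional boundary points in A3 are covered by countably many compact sets $\Gamma\subset\partial\mathcal A$ whose $\varepsilon$-neighborhoods have volume $O(\varepsilon^2)$. For one such set, let
$$\varphi=\log\log\big(M/\operatorname{dist}(\cdot,\Gamma)\big),$$
with $M$ large. Summing over dyadic shells bounds $\int|\nabla\varphi|^2$ by a multiple of $\sum_jj^{-2}$. The inequalities (C.1), (C.2) and Cauchy–Schwarz show that $\varphi(x_s)$ has finite expected total variation on $[0,t\wedge\zeta)$. Hence $x_\zeta\notin\Gamma$ almost surely.

**Case 3: smooth boundary points.** Take a chart in which $\mathcal A=\{r<0\}$ and $r$ is a coordinate. Let $U$ be a relatively compact open coordinate box in this chart. Countably many such boxes cover the smooth boundary. Put $U_\varepsilon=U\cap\{0<r<\varepsilon\}$, and write $(\cdot)_-$ for the negative part. We claim that
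$$\varepsilon^{-2}\int_{U_\varepsilon}\psi|Gr|^2\le M,\qquad \varepsilon^{-1}\int_{U_\varepsilon}\psi\,(Fr)_-\to0\quad(\varepsilon\to0). \tag{C.3}$$

*First claim.* Let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. By (4),
$$\int|\mathcal Lw_k|\le\int(\mathcal Lw_k+2\lambda w_k)\le\|\mathcal L^*1\|_\infty+2\lambda .$$
Letting $k\to\infty$ gives $|\int\psi\,\mathcal L^*\varphi|\le M\|\varphi\|_\infty$ for every smooth $\varphi$.

Choose a smooth cutoff $\chi\ge0$, supported in the chart and equal to one on $U$. Choose $\xi\in C_c^\infty(\mathbb R)$ with $\xi''\ge0$ on $[0,\infty)$ and $\xi''\ge1$ on $[0,1]$. For $\varphi=\chi\,\xi(r/\varepsilon)$,
$$\mathcal L^*\varphi=\frac{\chi\,\xi''(r/\varepsilon)}{2\varepsilon^2}|Gr|^2+O(\varepsilon^{-1}),$$
where the remainder is supported on a set of volume $O(\varepsilon)$. Since $\psi=0$ on $\{r<0\}$, the first claim follows.

*Second claim.* Start a rollout at a point $y$ with $r(y)=0$, and extend $r$ smoothly from a neighborhood of $y$ to $\mathcal X$.

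- If $Gr(y)\ne0$, then $r(Y_s)/\sqrt s$ converges in law to a nondegenerate centered Gaussian as $s\to0$.
- If $Gr(y)=0$ and $\mathcal Lr(y)<0$, Itô's formula gives $\mathbb E\,r(Y_s)=s\mathcal Lr(y)+o(s)$ and $\mathbb E\,r(Y_s)^2=O(s^2)$.

In both cases $\liminf_{s\to0}\mathbb P_y(Y_s\in\mathcal A)>0$, using Cauchy–Schwarz in the second. By Blumenthal's zero–one law, the rollout enters $\mathcal A$ immediately, so $\psi(y)=0$.

Next, the gradient of a smooth function vanishes almost everywhere on its zero set. Apply this to $G_jr$ restricted to the surface $\{r=0\}$. Where $G_jr=0$, the field $g_j$ is tangent to the surface. Hence $G_j^2r=0$ for all $j$, and so $\mathcal Lr=Fr$, at almost every surface point where $Gr=0$.

It follows that $\psi\,(Fr)_-=0$ almost everywhere on the surface. By Lemma 1, $\psi$ is a decreasing limit of continuous functions, so it is upper semicontinuous. Thus $\psi\,(Fr)_-\to0$ as $r\downarrow0$ along almost every coordinate line. Dominated convergence proves the second claim.

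*Conclusion.* Define
$$I_\varepsilon=\frac1\varepsilon\int_0^{t\wedge\zeta}\mathbf 1_{U_\varepsilon}\big[(Fr)_-+\kappa|u^*||Gr|\big]ds .$$
A path with $\zeta\le t$ and $x_\zeta\in U\cap\{r=0\}$ crosses $U_\varepsilon$, so it has $I_\varepsilon\ge1$ for all small $\varepsilon$. On the other hand, (C.2), (C.3) and Cauchy–Schwarz give
$$\mathbb EI_\varepsilon\le o(1)+M\Big(\mathbb E\int_0^{t\wedge\zeta}\mathbf 1_{U_\varepsilon}|u^*|^2ds\Big)^{1/2}.$$
The right side tends to zero by (C.1) and dominated convergence. By Fatou's lemma, such paths have probability zero. ∎

## Appendix D. Proof of Theorem 2

First let $x_0$ have a bounded density with compact support in $\Omega$, and fix $t$. Let $P_k$ be the law on $[0,t]$ of the loop with feedback $G\log w_k$, and let $R$ be the law with zero feedback. Girsanov's theorem and Lemma 4 give, uniformly in $k$,
$$\mathrm{KL}(P_k\|R)\le\frac{\kappa^2}{2\eta}\,\mathbb E_{P_k}\!\int_0^t|G\log w_k|^2ds\le M,\qquad P_k\Big(\min_{s\le t}w_k(x_s)<\delta\Big)\le\frac M{\log(1/\delta)} \tag{D.1}$$
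for $0<\delta<1$.

**Step 1: under $R$, almost no path touches $\partial\mathcal A$ without entering $\mathcal A$.** Fix the noise, and let $\Phi_s$ be the resulting flow of diffeomorphisms. Let $E$ be the closed set of initial states whose paths avoid $\mathcal A$ on $[0,t]$. Suppose that $x\in E$ and $\Phi_s(x)\in\partial\mathcal A$ for some $s\le t$. The set $\Phi_s^{-1}(\mathcal A)$ is disjoint from $E$, and by A3 it has positive upper density at $x$. Hence $x$ is not a density point of $E$. Lebesgue's density theorem and Fubini's theorem prove the claim.

**Step 2: almost every initial state is safe.** Let $\Omega_j\uparrow\Omega$ be open sets with compact closures in $\Omega$. Let $A_j$ be the event that the path leaves $\Omega_j$ by time $t$ and satisfies $\min_{s\le t}w_j(x_s)\ge\delta$. These events decrease. A path in their intersection leaves $\Omega$ while keeping $\psi\ge\delta$, so it touches $\partial\mathcal A$ without entering $\mathcal A$. By Step 1, $R(A_j)\to0$.

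We use the entropy inequality $P(A)\log(1/R(A))\le\mathrm{KL}(P\|R)+\log2$. For $k\ge j$ we have $w_k\le w_j$, so (D.1) gives
$$P_k(\text{leave }\Omega_j\text{ by time }t)\le\frac M{\log(1/R(A_j))}+\frac M{\log(1/\delta)}.$$
The feedbacks converge uniformly on $\overline{\Omega}_j$. By Girsanov's theorem and Pinsker's inequality, the laws stopped on leaving $\Omega_j$ converge in total variation. The same bound therefore holds for (5). Letting $j\to\infty$ and then $\delta\to0$ gives $\mathbb P(\zeta\le t)=0$. Hence $\mathbb P_x(\zeta<\infty)=0$ for almost every $x\in\Omega$.

**Step 3: every initial state is safe.** Fix $x\in\Omega$. Since the bracket condition A1 holds at $x$, the uncontrolled process has a density at every time $s>0$ [22, §2.3]. By Girsanov's theorem on each $\Omega_j$, the law of $x_s$ on $\{s<\zeta\}$ is also absolutely continuous. Step 2 and the Markov property give $\mathbb P_x(s<\zeta<\infty)=0$. Now let $s\downarrow0$. ∎

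## Appendix E. Proof of Theorem 3

In each example, $q=0$ and $\mathcal A$ is the complement of a closed box, so A3 holds.

### E1. A Symmetric Collision

Take $\dot y=1-\vartheta^2$ and $\dot\vartheta=u$ on $\mathcal S=(-1,1)\times(-3,3)$. Since $[g,[g,f]]=(-2,0)$, A1 holds. Let
$$B=y^2+(\vartheta-1-y/2)^2-1.$$
At the two points where $B=GB=0$, $\mathcal LB$ equals $-3/2$ and $-1/2$. Hence $\phi=\phi_B(y,\vartheta)+\phi_B(y,-\vartheta)$ satisfies A2.

From any state in $\mathcal S$, a control can move quickly to the line $\vartheta=1+y/2$ and follow it. On this line $|y|$ does not increase and $B<0$. Thus $\Omega=\mathcal S$. By symmetry, $u^*(y,0)=0$. The trajectory from $(0,0)$ therefore hits $y=1$ at unit speed.

### E2. The Case $2\kappa<\eta$

Take $\dot x=u$, $\mathcal S=(-1,1)$ and $\phi=\phi_B$ with $B=x^2-1$. Then $\psi$ is a solution of the Dirichlet heat equation at time $T$. It is positive inside the interval and has simple zeros at the endpoints. The diffusion (5) has scale density $\psi^{-2\kappa/\eta}$ and speed density proportional to $\psi^{2\kappa/\eta}$. Both are integrable, so by Feller's test it reaches an endpoint in finite time almost surely.

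### E3. The Case $2\kappa<1$

Take $\dot r=-v$ and $\dot v=u$ on $\mathcal S=(0,2)\times(-2,2)$, with $T=2$. Let $\phi=\phi_B$, where
$$B=(r-1)^2+(v-r+1)^2-1.$$
A1 is immediate, and $\mathcal LB=-1$ where $B=GB=0$. Following the line $v=r-1$ shows that $\Omega=\mathcal S$.

The weight $\phi$ is log-concave, the box is convex, and rollouts are affine in the initial state and the Gaussian noise. Marginals of log-concave functions are log-concave [23]. Imposing the constraint on finer and finer time grids therefore shows that $V=-\log\psi$ is convex.

Fix $\beta\in(2\kappa/3,1/3)$. We claim that, uniformly for $r^\beta/2\le v\le1/2$,
$$V(r,v)=\Big(\frac29+o(1)\Big)\frac{v^3}r\qquad(r\to0). \tag{E.1}$$
In this range, $v^3/r\ge r^{3\beta-1}/8\to\infty$ and $\tau:=3r/v\to0$.

**Lower bound on $V$.** The rollout's distance from the wall is $r-vs-\int_0^sW$. Safety at time $\tau$ requires a centered Gaussian of variance $\tau^3/3$ to be at least $2r$. This has probability at most $\exp(-2v^3/(9r))$.

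**Upper bound on $V$.** Fix $\varepsilon\in(0,1)$, $\alpha\in(3\beta/2,1/2)$ and $\delta=1/100$. The symmetric event
$$\mathcal E=\{|W_s|\le\delta s^\alpha\text{ for all }s\le2\}$$
has positive probability. Define a reference path by
$$\bar r(s)=\varepsilon r+(1-\varepsilon)r\Big(1-\frac s{(1-\varepsilon)\tau}\Big)_+^3+e(s)+\sin^2\frac{\pi s}4,$$
where $e(0)=0$ and $e'(s)=\delta\min\{s^\alpha,r^{\alpha-1}s\}$. Then $\bar r(0)=r$ and $\bar r'(0)=-v$.

For $W\in\mathcal E$ and small $r$, the path $\bar r(s)-\int_0^sW$ is at least $\varepsilon r-\delta r^{1+\alpha}>0$. It also respects the other three sides of the box and ends in $\{B\le-1/2\}$. The Cameron–Martin formula and the symmetry of $\mathcal E$ give
$$V\le\tfrac12\int_0^2(\bar r'')^2ds+O(1).$$
The cubic term of $\bar r$ has energy $2v^3/(9(1-\varepsilon)r)$. The other terms have energy $O(r^{2\alpha-1})=o(v^3/r)$. The triangle inequality in $L^2$, followed by $\varepsilon\to0$, proves (E.1).

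**The closed loop.** By convexity, $\partial_vV$ lies between the difference quotients over $[(1-\varepsilon)v,v]$ and $[v,(1+\varepsilon)v]$. Hence (E.1) gives $\partial_vV=(2/3+o(1))v^2/r$, uniformly for $r^\beta\le v\le1/4$. For small $r_0$, it follows that
$$0\le\kappa\,\partial_vV\le\beta v^2/r\quad\text{on}\quad\mathcal R=\{0<r<r_0,\ r^\beta\le v\le1/4\}.$$

Start (5) with $r<r_0$ and $v\in(1/10,1/5)$. The velocity obeys $dv=-\kappa\,\partial_vV\,dt+\sqrt\eta\,dW'$. While the state is in $\mathcal R$, we have $\dot r\le-r^\beta$, the drift of $v$ is nonpositive, and the drift of $vr^{-\beta}$ is nonnegative. Up to the exit from $\mathcal R$, the martingale parts of $v$ and $vr^{-\beta}$ each have quadratic variation at most
$$\eta\int_0^{r_0}r^{-3\beta}dr,$$
which tends to zero with $r_0$.

Take $r_0$ so small that $vr^{-\beta}\ge2$ initially and that, with probability at least $1/2$, both martingales stay below $1/20$ in absolute value. On that event $r^\beta<v<1/4$ throughout, so the state can leave $\mathcal R$ only through $r=0$. Since $\dot r\le-r^\beta$, it does so in finite time. ∎
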